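\documentclass[11pt,a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}

\title{\LARGE\bf A short convergence proof for consensus protocols\\
with a common monotone nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the protocol $\dot x=-Lf(x)$ on a fixed digraph containing a
spanning tree, where all agents use the same nondecreasing, possibly
discontinuous, function $f$. Wei, Yi, Sandberg and Johansson showed that its
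Filippov solutions approach the set on which the measurements of the agents
can agree. We give a short proof of this theorem. The Lyapunov function is a
weighted sum of the distances $|x_i-x_j|$, and it decreases by the triangle
inequality. The proof needs no invariance principle, no decomposition of the
graph and no growth condition on $f$. It also shows that each trajectory has
finite length and converges to a single point.
\end{abstract}

\section{Introduction}

When agents observe their states through a quantizer or a saturating sensor,
the linear consensus protocol $\dot x=-Lx$ becomes $\dot x=-Lf(x)$. The
function $f$ is monotone, but it may have both jumps and flat pieces. Jumps
call for generalized solutions, and flat pieces may prevent exact consensus.

Several classes of such functions have been treated. Ceragioli, De Persis and
Frasca \cite{CDF} studied average consensus with a uniform quantizer. Frasca
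\cite{Frasca} proved finite-time convergence, even on suitably connected
time-varying digraphs, when the range of $f$ has no limit point. His proof
follows the agents through the quantization levels one at a time. Liu, Lu and
Chen \cite{LLC} proved consensus on digraphs with a spanning tree when $f$ is
strictly increasing and has locally finitely many jumps.

General monotone functions, subject to a growth condition, are covered by the
spanning-tree theorem of Wei, Yi, Sandberg and Johansson
\cite[Theorem III.4]{WYSJ}. This is the theorem we reprove. Their argument
first treats the roots by a separate theorem for strongly connected graphs. It
then analyses, case by case, the set-valued Lie derivatives of $\max_i x_i$
and $-\min_i x_i$, applies a nonsmooth LaSalle principle, and identifies the
limit set by a further contradiction argument. The later version
\cite{WYSJ17} weakens the growth condition and keeps this proof. (See also the
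journal paper \cite{WYSJ19}; our comparison refers to the texts of
\cite{WYSJ,WYSJ17}.)

The contribution of this paper is a proof that works with pairs of agents. The
distances $|x_i-x_j|$ satisfy a differential inequality with a constant
matrix, and the spanning tree makes the inverse of this matrix nonnegative.
Multiplying by the inverse gives a Lyapunov function whose decrease bounds the
speed of the trajectory. The only result we quote for this proof is local
existence of solutions, and it serves only to show that solutions are defined
for all time.

The ingredients are classical. Using one sign for a difference of states and
for the corresponding difference of values of $f$ is the device behind $L^1$
estimates for monotone nonlinearities; compare \cite{Kruzhkov,Kato,BS}. Our
matrix describes two independent random walks run until they meet, as in
Doeblin's coupling \cite{Doeblin} and in the voter model \cite{HL}. Meeting
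times have also been used for randomized quantized averaging in discrete time
\cite{ZM,BEO}. We do not know of an earlier combination of these two ideas for
the present protocol.

Section~\ref{s:prelim} fixes the notation and proves one lemma about graphs.
Section~\ref{s:measure} proves the theorem and then examines the assumption
that $f$ is common to all agents. Section~\ref{s:quant} specializes to the
uniform quantizer, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

Let $\calG$ be a digraph on the nodes $1,\dots,n$, $n\ge2$, with constant
weights $a_{ik}\ge0$ and $a_{ii}=0$. We have $a_{ik}>0$ exactly when there is
an edge from $k$ to $i$. The Laplacian $L$ acts by
\[
(Lu)_i=\sum_k a_{ik}(u_i-u_k).
\]
The graph \emph{contains a spanning tree} if some node, called a \emph{root},
has a directed path to every other node.

For a nondecreasing $f:\R\to\R$, write $F(s)=[f(s^-),f(s^+)]$ for its Filippov
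set-valued map. By monotonicity,
\begin{equation}\label{e:mono}
(s-s')(v-v')\ge0\quad\text{if } v\in F(s),\ v'\in F(s').
\end{equation}

A \emph{solution} of an inclusion $\dot x\in K(x)$ is a locally absolutely
continuous curve $x:[0,T)\to\R^n$ that satisfies it for almost every $t$. It
is \emph{maximal} if it cannot be continued. If $K$ is upper semicontinuous
with nonempty compact convex values, then a solution starts from every point
\cite[\S7]{Filippov}.

Let $\calP=\{(i,j)\mid i\ne j\}$ be the set of ordered pairs of distinct
nodes. For $h\in\R^{\calP}$ we always put $h_{ii}=0$. Define the square matrix
$M$, acting on $\R^{\calP}$, by
\begin{equation}\label{e:M}
\begin{aligned}
(Mh)_{ij}={}&\sum_k a_{ik}(h_{ij}-h_{kj})\\
&+\sum_k a_{jk}(h_{ij}-h_{ik}).
\end{aligned}
\end{equation}
Inequalities between vectors are read entrywise. The following lemma is the
usual discrete minimum principle.

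\begin{lemma}\label{l:M}
If $\calG$ contains a spanning tree, then $M$ is invertible and $M^{-1}$ has
nonnegative entries.
\end{lemma}

\begin{proof}
We show that $Mh\ge0$ implies $h\ge0$. Suppose instead that $h$ has a negative
minimum, attained at $(i,j)$. Then $i\ne j$, and every term in \eqref{e:M} is
nonpositive, hence zero. So the minimum is also attained at $(k,j)$ whenever
$a_{ik}>0$, and at $(i,k)$ whenever $a_{jk}>0$. Repeating this, we move first
$i$ and then $j$ backwards along edges to a root $r$. This gives $h_{rr}<0$, a
contradiction.

Applied to $\pm h$, the implication shows that $M$ is injective. Applied to
the columns of $M^{-1}$, it shows that they are nonnegative.
\end{proof}

\section{Consensus with Nonlinear Measurement}\label{s:measure}

\subsection{A common nonlinearity}

Suppose that every agent measures its state through the same nondecreasing
function $f$. Following \cite{WYSJ}, we interpret $\dot x=-Lf(x)$ as the
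inclusion $\dot x\in-L\big(F(x_1)\times\dots\times F(x_n)\big)$. That is, for
almost every $t$ there is a vector $u=u(t)$ such that, for all $i$,
\begin{equation}\label{e:sys}
\dot x_i=\sum_k a_{ik}(u_k-u_i),\qquad u_i\in F(x_i).
\end{equation}
We never need $u$ to be measurable. The right-hand side of the inclusion is
upper semicontinuous, has compact convex values and contains $-Lf(x)$. Hence
local solutions exist, and all Filippov and Krasovskii solutions of
$\dot x=-Lf(x)$ are among them. The target set, called $\calD_2$ in
\cite{WYSJ}, is
\[
\calD=\{x\in\R^n\mid F(x_1)\cap\dots\cap F(x_n)\ne\varnothing\}.
\]

\begin{theorem}\label{t:main}
Let $\calG$ contain a spanning tree and let $f:\R\to\R$ be nondecreasing. Then
every maximal solution of \eqref{e:sys} is defined on $[0,\infty)$, has finite
length, and converges to a point of $\calD$.
\end{theorem}

\begin{proof}
For $y\in\R^n$ define $\delta(y)\in\R^{\calP}$ by
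$\delta(y)_{ij}=|y_i-y_j|$. Let $x:[0,T)\to\R^n$ be a maximal solution.

\emph{(i) The distances.} We claim that, almost everywhere,
\begin{equation}\label{e:key}
\frac{d}{dt}\,\delta(x)\le-M\delta(u).
\end{equation}
Since $\delta(x(\cdot))$ is locally absolutely continuous, it suffices to
consider a time $t$ at which it is differentiable and \eqref{e:sys} holds. Fix
$(i,j)\in\calP$. By \eqref{e:mono}, there is $\sigma\in\{-1,1\}$ such that, at
time $t$,
\begin{align*}
\sigma(x_i-x_j)&=|x_i-x_j|,\\
\sigma(u_i-u_j)&=|u_i-u_j|.
\end{align*}
The function $|x_i-x_j|-\sigma(x_i-x_j)$ is nonnegative and vanishes at $t$,
so its derivative there is zero. Thus
\begin{align*}
\frac{d}{dt}|x_i-x_j|={}&\sum_k a_{ik}\,\sigma(u_k-u_i)\\
&+\sum_k a_{jk}\,\sigma(u_j-u_k).
\end{align*}
Writing $u_k-u_i=(u_k-u_j)-(u_i-u_j)$ and $u_j-u_k=(u_i-u_k)-(u_i-u_j)$, we
get
\begin{align*}
\sigma(u_k-u_i)&\le|u_k-u_j|-|u_i-u_j|,\\
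\sigma(u_j-u_k)&\le|u_i-u_k|-|u_i-u_j|.
\end{align*}
In view of \eqref{e:M}, this proves \eqref{e:key}.

\emph{(ii) Convergence.} Let $\mathbf 1$ be the vector of ones and set
\begin{equation}\label{e:V}
V(x)=\mathbf 1^{\top}M^{-1}\delta(x).
\end{equation}
By Lemma~\ref{l:M} and \eqref{e:key}, we have $V\ge0$ and, almost everywhere,
\begin{equation}\label{e:dV}
\dot V\le-\sum_{i,j}|u_i-u_j|.
\end{equation}
With $\bar a=\max_{i,k}a_{ik}$, \eqref{e:sys} and \eqref{e:dV} give
$\|\dot x\|_1\le-\bar a\dot V$. Therefore
\[
\int_0^T\|\dot x\|_1\,dt\le\bar a\,V(x(0)),
\]
and $x(t)$ tends to some $z\in\R^n$ as $t\to T$. Moreover $T=\infty$, since
otherwise the solution could be continued from $z$.

\emph{(iii) The limit.} Suppose $z\notin\calD$. The intervals $F(z_i)$ have no
common point, so $f(z_i^-)>f(z_j^+)$ for some $i,j$. Choose $s<z_i$ and
$s'>z_j$ with $\varepsilon:=f(s)-f(s')>0$. For large $t$ we have $x_i>s$ and
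$x_j<s'$, and hence $u_i-u_j\ge\varepsilon$. By \eqref{e:dV},
$\dot V\le-\varepsilon$ for almost all large $t$. This contradicts $V\ge0$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} contains \cite[Theorem III.4]{WYSJ} and
\cite[Theorem 3.4]{WYSJ17}. These conclude that
$\operatorname{dist}(x(t),\calD)\to0$, assuming in addition that $|f|$ tends
to infinity or that $f$ takes both signs, respectively.
\end{remark}

\begin{remark}
The function $V$ depends on the weighted graph but not on $f$. To interpret
it, let two independent walkers each jump from $i$ to $k$ at rate $a_{ik}$,
and remove them when they meet. The generator of this process is $-M$. The
coefficient of $\delta(x)_{ij}$ in $V$ is therefore the expected time the
walkers spend at $(i,j)$, summed over all starting pairs.
\end{remark}

\subsection{Agent-dependent nonlinearities}

This subsection is not needed for Theorem~\ref{t:main}. Let agent $i$ have its
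own nondecreasing function $f_i$, and replace $F(x_i)$ by
$F_i(x_i)=[f_i(x_i^-),f_i(x_i^+)]$ in \eqref{e:sys} and in $\calD$. Then
\eqref{e:mono} no longer compares different agents. In this setting, which is
raised in \cite[Remark III.6]{WYSJ}, a spanning tree does not ensure
convergence to $\calD$.

\begin{example}\label{ex}
Take the path $1\to2\to3$ with unit weights,
$f_1(s)=s+\operatorname{sign}(s)$ and $f_2(s)=f_3(s)=s$. Since
$F_1(0)=[-1,1]$, the curve
\[
x(t)=\tfrac12\,(0,\ \sin t+\cos t,\ \sin t)
\]
is a solution, with $u=(\cos t,x_2,x_3)$. Every point of $\calD$ has
$x_2=x_3$, but $x_2(t)-x_3(t)=\frac12\cos t$ does not tend to zero.
\end{example}

On strongly connected graphs, convergence to $\calD$ does hold
\cite[Theorem III.3]{WYSJ}. For completeness we prove this too, keeping the
Lyapunov function of \cite{WYSJ} but avoiding the invariance principle.

\begin{proposition}
Let $\calG$ be strongly connected and let each $f_i$ be nondecreasing and
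unbounded above. Then every maximal solution is defined on $[0,\infty)$ and
satisfies $\operatorname{dist}(x(t),\calD)\to0$.
\end{proposition}

\begin{proof}
By the Perron--Frobenius theorem, $w^{\top}L=0$ for some $w$ with positive
entries. Take $c>\max_i f_i(0)$ and $p_i=\sup\{s\mid f_i(s)\le c\}$, so that
$c\in F_i(p_i)$. The sign argument of step (i), applied to $x_i-p_i$ and
$u_i-c$, gives
\[
\frac{d}{dt}|x_i-p_i|\le\sum_k a_{ik}\big(|u_k-c|-|u_i-c|\big).
\]
So $\sum_i w_i|x_i-p_i|$ is nonincreasing. Thus $x$ is bounded, and therefore
Lipschitz and defined on $[0,\infty)$.

Let $E(x)=\sum_i w_i\int_0^{x_i}f_i(s)\,ds$. By convexity, the function
$\tau\mapsto E(x(\tau))-\sum_i w_iu_i(t)x_i(\tau)$ is minimal at $\tau=t$.
Using also $w^{\top}L=0$, we obtain, almost everywhere,
\[
\dot E=\sum_i w_iu_i\dot x_i=-\frac12\sum_{i,k}w_ia_{ik}(u_i-u_k)^2 .
\]
Suppose that $x(t)$ has a limit point $z\notin\calD$ as $t\to\infty$. As in
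step (iii), some difference $u_i-u_j$ is at least $\varepsilon>0$ while $x$
lies in a small ball around $z$. Some edge of a path from $j$ to $i$ then
carries a difference of at least $\varepsilon/n$, so $\dot E$ is below a
negative constant. Being Lipschitz, $x$ spends infinite time in this ball.
Hence $E(x(t))\to-\infty$, which is impossible because $x$ is bounded.
\end{proof}

\section{Application to Quantized Consensus}\label{s:quant}

Let all agents use the uniform quantizer
$f(s)=\Delta\lfloor s/\Delta+\frac12\rfloor$ with $\Delta>0$. The intervals
$F(s)$ have their endpoints in $\Delta\Z$, and $k\Delta\in F(s)$ exactly when
$|s-k\Delta|\le\Delta/2$. So $\calD$ is the practical consensus set
\[
\calQ=\bigcup_{k\in\Z}\big[(k-\tfrac12)\Delta,\,(k+\tfrac12)\Delta\big]^n .
\]

\begin{corollary}
Let $\calG$ contain a spanning tree and let $f$ be the uniform quantizer.
Every maximal solution of \eqref{e:sys} converges to a point of $\calQ$, and
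the total time it spends outside $\calQ$ is at most $V(x(0))/(2\Delta)$.
\end{corollary}

\begin{proof}
Convergence follows from Theorem~\ref{t:main}. If $x\notin\calQ$, two of the
intervals $F(x_i)$ are disjoint, and so are at distance at least $\Delta$.
Then \eqref{e:dV} gives $\dot V\le-2\Delta$. Since $V$ is nonnegative and
nonincreasing, the bound follows.
\end{proof}

\begin{remark}
Finite-time convergence to $\calQ$, with a different bound, is due to Frasca
\cite{Frasca}. He also allows time-varying weights, which our argument does
not cover.
\end{remark}

\section{Conclusion}\label{s:concl}

For a fixed digraph with a spanning tree and a common nondecreasing
nonlinearity, the convergence theorem of Wei, Yi, Sandberg and Johansson
follows from the pairwise inequality \eqref{e:key} and a minimum principle.
The same argument gives finite length and convergence to a point, without any
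growth condition. Example~\ref{ex} shows that the assumption of a common
nonlinearity cannot simply be dropped.

\end{document}
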